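# A PIGEONHOLE PROOF OF FINITE CONVERGENCE FOR THE SURROGATE CONSTRAINT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

This report gives a short, self-contained proof of Yang's finite convergence theorem for the basic, sequential and parallel surrogate constraint methods. The system is assumed to be feasible and to have integer data of encoding length $L$. Yang's rules for the relaxation parameter and the weights are kept. As in the original proof, finite convergence means that the method reaches the tolerance $2^{-L}$ in finitely many iterations, and that an exact solution can then be constructed from the last iterate. Earlier arguments rely on two lemmas from the theory of polyhedra and determinants. Both are obtained here from one use of the pigeonhole principle. The iteration bounds are at least as good as the original ones.

**Key words:** Linear inequalities, Surrogate constraint, Finite convergence, Pigeonhole principle, Rounding.

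## 1. INTRODUCTION

Consider a feasible system

$$Ax\le b, \tag{1.1}$$

where $A$ is an integer $m\times n$ matrix and $b$ is an integer $m$-vector. The relaxation method of Agmon [1] and Motzkin and Schoenberg [8] approaches a solution by projecting onto one violated constraint at a time. Yang [11] proposed projecting onto a convex combination of violated constraints, called a *surrogate constraint*. These methods were also studied by Yang and Murty [12] and Kiwiel [7].

The main theorem of [11] is that the basic method converges finitely (Theorem 3.5 there), as do its sequential and parallel versions (Theorems 4.6 and 5.3). The statement needs care, because the iterates themselves may never be feasible (Remark 4.1). What its proof asserts, and what is proved here, is that the method reaches the tolerance $2^{-L}$ within an explicit number of iterations, and that an exact solution can be constructed from the point reached. The least squares method in Part II of [11] is a separate subject and is not treated.

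Even after the limit argument borrowed from Gubin, Polyak and Raik [6] is removed, the proof in [11] needs three facts:

(i) each projection reduces the squared distance to every solution by a definite amount;

(ii) a point that nearly satisfies (1.1) yields an exact solution;

(iii) some solution has small norm.

Fact (i) is a short classical computation [1], [8], and no novelty is claimed for it. A recent argument of the same kind, for strictly feasible systems, is given by Bauschke and Tung [2].

The remaining work lies in (ii) and (iii), which [11] quotes without proof. Their usual proofs [4], [10] pass to a minimal face of a polyhedron or to a basic certificate of infeasibility. They then apply Cramer's rule and estimate the resulting determinants.

In this report (ii) is proved by observing that a certain list of integer vectors must contain a repetition, and (iii) is deduced from (ii). No faces, bases, determinants or theorems of the alternative are needed. The repetition is found by a search that is exponential in $L$. The Appendix shows that the same lemma also justifies a polynomial procedure.

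The counting idea is Dirichlet's, from his theorem on simultaneous approximation. Grötschel, Lovász and Schrijver [5] and Frank and Tardos [3] used simultaneous approximation for rounding in linear programming. The closest precedent for (iii) is due to Pottier [9], who bounds minimal solutions of homogeneous Diophantine systems by counting the images of lattice points near a segment. What I have not found elsewhere is the particular list used in Lemma 3.1, which works at the tolerance $2^{-L}$ even after the rows are normalized, and the derivation of (iii) from that lemma.

Section 2 fixes the notations. Section 3 proves (ii) and (iii). Section 4 states the algorithms and proves the theorem. Section 5 interprets the rounding step geometrically.

## 2. ASSUMPTIONS AND NOTATIONS

**Assumptions:**

The entries $a_{ij}$ and $b_i$ are integers, and no row $A_i$ of $A$ is zero.

The set $K=\{x\mid Ax\le b\}$ is nonempty. (Lemma 3.1 and the Appendix do not use this.)

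**Notations:**

$\|\cdot\|$ is the Euclidean norm. Floors, ceilings and positive parts of vectors are taken componentwise.

$\alpha_i=\sum_j|a_{ij}|$ and $N=\prod_{i=1}^m(1+\alpha_i)$.

$L=\sum_{i,j}\log_2(|a_{ij}|+1)+\sum_i\log_2(|b_i|+1)+\log_2 mn+2$, and $\varepsilon=2^{-L}$.

$\bar A_i=A_i/\|A_i\|$ and $\bar b_i=b_i/\|A_i\|$. As in [11], $L$ is computed from the integer data, and the algorithms work with these normalized rows.

$I(x)=\{i\mid \bar A_ix-\bar b_i>\varepsilon\}$.

Since $\prod(1+c_j)\ge1+\sum c_j$ for nonnegative $c_j$, the definition of $L$ gives

$$2^L\ge4mnN(1+\|b\|_1). \tag{2.1}$$

## 3. THE ROUNDING ARGUMENT

**LEMMA 3.1.** *Let $x\in\mathbb R^n$, put $r=(Ax-b)_+$ and $y=Ax-r$, and suppose that*

$$\sum_{i=1}^m\frac{r_i}{1+\alpha_i}\le\frac1{4N}. \tag{3.1}$$

*Then two of the integer vectors*

$$v(t)=\lceil ty\rceil-A\lfloor tx\rfloor,\qquad t=0,1,\dots,2N,$$

*are equal. Whenever $v(s)=v(t)$ with $s<t$, the point*

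$$z=\frac{\lfloor tx\rfloor-\lfloor sx\rfloor}{t-s} \tag{3.2}$$

*satisfies $Az\le b$, with equality in every row for which $A_ix\ge b_i$.*

PROOF: Since $A\lfloor tx\rfloor$ is an integer vector,

$$v(t)=\big\lceil A(tx-\lfloor tx\rfloor)-tr\big\rceil .$$

The row $A_i$ maps the unit cube into $[\beta_i-\alpha_i,\ \beta_i]$, where $\beta_i$ is the sum of its positive entries. Hence $v_i(t)$ is an integer in $[\beta_i-\alpha_i-2Nr_i,\ \beta_i]$. By (3.1), the number of possible values of $v(t)$ is at most

$$\prod_i(1+\alpha_i+2Nr_i)=N\prod_i\Big(1+\frac{2Nr_i}{1+\alpha_i}\Big)\le Ne^{1/2}<2N .$$

So $v(s)=v(t)$ for some $s<t$. Because $y\le b$ and $b$ is an integer vector, any such pair satisfies

$$A\big(\lfloor tx\rfloor-\lfloor sx\rfloor\big)=\lceil ty\rceil-\lceil sy\rceil\le(t-s)b .$$

If $A_ix\ge b_i$, then $y_i=b_i$, and equality holds in row $i$. Q.E.D.

**COROLLARY 3.2.** *The point $z^*$ of $K$ nearest to the origin satisfies*

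$$\|z^*\|_\infty\le2N\|b\|_1\le\frac{2^L}{2mn}.$$

PROOF: The second inequality follows from (2.1). Suppose that $R=\|z^*\|_\infty>2N\|b\|_1$. Put $x=z^*/R$, and let $J$ be the set of rows that are tight at $z^*$. This set is nonempty, since otherwise $z^*$ could be shrunk within $K$.

Consider the system $-A_iu\le0$ $(i\in J)$. The point $x$ violates its row $i$ by at most $|b_i|/R$, and

$$\sum_{i\in J}\frac{|b_i|/R}{1+\alpha_i}\le\frac{\|b\|_1}{2R}<\frac1{4N}.$$

The constant $N$ of this system is no larger than that of (1.1), so Lemma 3.1 applies. It gives a point $u$ of the form (3.2) with $A_iu\ge0$ for all $i\in J$. Thus $z^*-\theta u\in K$ for small $\theta>0$.

By (3.2), $u_jx_j\ge0$ for every $j$, and $u_j=x_j$ at a coordinate where $x_j=\pm1$. Hence $u^Tz^*>0$, and $z^*-\theta u$ is shorter than $z^*$ for small $\theta>0$. This is a contradiction. Q.E.D.

## 4. THE SURROGATE CONSTRAINT METHODS

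### 4.1. The Three Algorithms

Partition the rows into blocks $B_1,\dots,B_p$. If $B_j$ meets $I(x)$, choose any positive weights $\pi_i$ on $B_j\cap I(x)$ with sum 1, and define

$$g=\sum_i\pi_i\bar A_i^T,\qquad \rho=\sum_i\pi_i(\bar A_ix-\bar b_i),\qquad h_j(x)=\frac{\rho}{\|g\|^2}\,g .$$

The point $x-h_j(x)$ is the projection of $x$ onto the surrogate hyperplane of the block. If $B_j$ does not meet $I(x)$, put $h_j(x)=0$. Fix $0<\lambda<2$.

**Initialize:** Put $x^0=0$ and $k=0$.

**Step 1:** If $I(x^k)=\emptyset$, stop.

**Step 2:** Choose $\tau_j\ge0$ with $\sum_j\tau_j=1$, and put

$$x^{k+1}=x^k-\lambda\sum_{j=1}^p\tau_jh_j(x^k).$$

Increase $k$ by one and return to Step 1.

The three methods of [11] are the following cases.

*Algorithm 1 (basic).* There is only one block.

*Algorithm 2 (sequential).* The blocks take turns in cyclic order, and $\tau_j=1$ for the block whose turn it is.

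*Algorithm 3 (parallel).* Every block that meets $I(x^k)$ has $\tau_j>2^{-L}$.

### 4.2. Convergence Results

Let $\sigma_k$ be the sum of the $\tau_j$ over the blocks that meet $I(x^k)$.

**LEMMA 4.1.** *Step 2 is well defined, and for every $z\in K$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda(2-\lambda)\varepsilon^2\sigma_k .$$

PROOF: Write $x=x^k$ and $h_j=h_j(x)$. If $B_j$ meets $I(x)$, then $g^T(x-z)\ge\rho>\varepsilon$, so $g\ne0$. Also $\|g\|\le1$, because $g$ is an average of unit vectors. Therefore

$$h_j^T(x-z)\ge\rho^2/\|g\|^2=\|h_j\|^2>\varepsilon^2 ,$$

and expanding the square gives

$$\|x-\lambda h_j-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\varepsilon^2 .$$

The other blocks have $h_j=0$. Average over all blocks with the weights $\tau_j$, and use the convexity of $\|\cdot\|^2$. Q.E.D.

**THEOREM 4.2.** *Under the assumptions of Section 2, let*

$$M=\frac{2^{4L-2}}{\lambda(2-\lambda)\,m^2n}.$$

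*Algorithms 1, 2 and 3 stop after at most $M$, $pM$ and $2^LM$ iterations, respectively. The last iterate $x$ satisfies (3.1), so that (3.2) turns it into an exact solution of (1.1).*

PROOF: Sum Lemma 4.1 with $z=z^*$. Corollary 3.2 gives $\|z^*\|^2\le2^{2L-2}/(m^2n)$, so

$$\sum_k\sigma_k\le\frac{\|z^*\|^2}{\lambda(2-\lambda)\varepsilon^2}\le M .$$

In Algorithm 1 every $\sigma_k$ equals 1. In Algorithm 3 every $\sigma_k$ exceeds $2^{-L}$. In Algorithm 2 the point stays fixed until a block that meets $I(x^k)$ has its turn. The iterations therefore fall into runs of length at most $p$, each ending with $\sigma_k=1$. This proves the three bounds.

At the last iterate $I(x)=\emptyset$, so $r_i\le\varepsilon\|A_i\|\le\varepsilon\alpha_i$ for all $i$. By (2.1), the left side of (3.1) is at most $m\varepsilon\le1/(4N)$. Lemma 3.1 now applies. Q.E.D.

**Remark 4.1.** The final rounding cannot be omitted. For the single constraint $x\le-1$ with $\lambda=1/2$, the iterates are $x^k=-1+2^{-k}$, and none is feasible. Here $L=4$, so the method stops at $x^4=-15/16$. At that point $v(0)=v(1)$, and (3.2) returns $z=-1$.

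**Remark 4.2.** The bounds stated in [11] are $qm^2M$, $pqm^2M$ and $2^{4L}pqm^2M$, where $q\ge1$ counts violated constraints. Theorem 4.2 implies all three. Lemma 3.1 and Corollary 3.2 also imply Lemmas 2.2 and 2.1 of [11], respectively.

**Remark 4.3.** Convergence in the limit follows as well. Suppose that whenever the method stops, $\varepsilon$ is halved and the iteration is resumed. Lemma 4.1 holds for every $\varepsilon>0$, so each stage ends and the iterates are bounded. The stopping points then have a cluster point $z\in K$. Since $\|x^k-z\|$ never increases, the iterates converge to $z$.

## 5. GEOMETRIC INTERPRETATION

As $t$ increases, the lattice point $\lfloor tx\rfloor$ follows the ray through $x$, and its image under $A$ follows the ray through $y$. The vector $v(t)$ is the rounded gap between this image and $ty$. When $x$ is nearly feasible, the gap drifts so slowly that some value must recur. Between two equal gaps, the image advances by at most $b$ per unit of $t$. The average velocity of the lattice point over this interval is therefore a solution.

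For example, take the system $3x\le1$, $-3x\le-1$ and the point $x=0.334$. Then $y=(1,-1.002)$, and the gaps at $t=0,1,2,3$ are

$$(0,0),\quad(1,-1),\quad(2,-2),\quad(0,0).$$

The repetition gives $z=(1-0)/3=1/3$, the only solution.

## APPENDIX

Theorem 4.2 does not depend on this Appendix. Yang [11] also quotes the fact that the final rounding can be done in polynomial time, and we derive that fact from Lemma 3.1.

The procedure is the familiar one of accumulating tight constraints (compare [4]). The only outside result used is that Gaussian elimination solves a consistent system of rational linear equations in polynomial time [10, Chapter 3].

**THEOREM A.1.** *From a point $x$ satisfying (3.1), a point of $K$ can be computed by solving at most $m+1$ systems of linear equations. The number of arithmetic operations and comparisons is polynomial in $m$, $n$ and $L$. If $x$ is rational, the bit complexity is polynomial in these and in the encoding length of $x$.*

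PROOF: Let $E=\{i\mid A_ix\ge b_i\}$. By Lemma 3.1, the equations $A_iu=b_i$ $(i\in E)$ are consistent. Find a solution $u$ by Gaussian elimination, taking $u=0$ if $E$ is empty. If $u\in K$, stop.

Otherwise move $x$ toward $u$ until a row $i\notin E$ first becomes tight. The residuals in $E$ remain nonnegative and do not increase, and the other rows remain satisfied. Thus (3.1) still holds and $E$ has grown. Repeating this gives at most $m+1$ rounds.

For the bit complexity, write $x=P/Q$ and $u=P'/Q'$, with integer vectors $P,P'$ and positive integers $Q,Q'$. The new point is

$$\frac{\mu P+\nu P'}{\mu Q+\nu Q'},\qquad \mu=A_iP'-b_iQ'>0,\quad \nu=b_iQ-A_iP>0 .$$

The new numerator and denominator are linear in $(P,Q)$. Their coefficients are integers of length polynomial in $m$, $n$ and $L$, because $u$ is computed from $A$, $b$ and $E$ alone. Each round therefore adds only polynomially many bits. Q.E.D.
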